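# Collective chaos in a neural network model with noise: sharp bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the magnetization of the Huepe–Aldana neural network with connectivity $K$ and noise intensity $0<\eta<1/2$, in the limit of infinitely many elements. For independent, identically distributed weights of any law, we prove that the absolute magnetization converges whenever $1-2\eta$ is below a universal constant times $K^{-1/4}$. The exponent $1/4$ cannot be improved. For large $K$, an explicit law with two values gives chaos from almost every initial condition, for a set of noise values of positive measure with $1-2\eta<14K^{-1/4}$. We also show that, at any fixed noise, the largest possible topological entropy of the magnetization dynamics is $\frac14\log K+O(\log\log K)$. The same two-valued law attains this rate, and the upper bound holds even if the weights entering an element are correlated.

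## 1 Introduction

Randomly connected threshold elements are among the simplest systems in which order competes with noise. Huepe and Aldana-González [1] reduced the evolution of the magnetization $s(t)$ of such a network to the iteration of a polynomial, valid for any distribution of the weights. They took $s(t)$ to approach a fixed point, and obtained an order-disorder transition from the fixed point equation. This picture is presented for arbitrary non-symmetric weight distributions in the review [2], and the equal-weight case has been studied on other topologies in [3].

The mean activity of a Boolean network need not settle down. Greil and Drossel [4] found oscillations of period two in threshold networks with $K=2$. Chaotic mean activity has been obtained with other update rules, such as higher-order synapses [5], non-monotonic transfer functions [6] and Boolean functions that are not thresholds [7]. This collective chaos is different from the spreading of a microscopic perturbation [8], which can occur while the mean activity stays constant.

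We ask how far the fixed point description of [1] extends within the original model, and how badly it can fail. A contraction estimate proves convergence when $1-2\eta\lesssim K^{-1/2}$, but only where the network is disordered. The same estimate bounds the entropy by about $\frac12\log K$. We know of no better bounds for general weights. We show that the correct exponent in both questions is $1/4$.

Section 2 defines the model, and section 3 introduces the extremal network and states the results. In section 4 we derive the bounds that hold for all weight distributions. In section 5 we solve the examples that attain them. Section 6 contains our conclusions.

## 2 Definition of the model

The network has $N$ elements $\sigma_i=\pm1$. Each is linked to $K\ge3$ elements chosen uniformly at random, with weights $c_{i1},\dots,c_{iK}$. At every time step each element takes the sign of $\sum_jc_{ij}\sigma_{i_j}$ and is then flipped with probability $\eta\in(0,1/2)$. Ties are decided by a fair coin, which in averages amounts to setting $\operatorname{sgn}0=0$.

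The weight vectors of different elements are independent copies of one vector $(c_1,\dots,c_K)$. In [1] its components are independent and identically distributed (i.i.d.). We will indicate when we allow an arbitrary joint law.

Let the initial values be independent, with mean $s(0)$. For fixed $t$ and $N\to\infty$, the ancestors up to depth $t$ of two given elements form disjoint trees with probability tending to one. The magnetization at time $t$ therefore converges in probability to the solution of the master equation of [1],

$$
s(t+1)=f(s(t)),\qquad f=rF,\qquad r=1-2\eta, \tag{1}
$$

where the response function is

$$
F(s)=\mathbb E\operatorname{sgn}S,\qquad S=\sum_{j=1}^Kc_j\sigma_j. \tag{2}
$$

Here the $\sigma_j$ are independent signs of mean $s$, independent of the weights. The function $F$ is an odd polynomial, and $|F|\le1$ on $[-1,1]$. The order parameter $\Psi$ is the time average of $|s(t)|$. All our results concern (1), so the limit $N\to\infty$ is taken first, as in [1].

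We measure chaos by the topological entropy $h_{\rm top}$ of $f$ on $[-1,1]$. Two standard facts about continuous piecewise monotone interval maps will be used [9, 10]:

- $h_{\rm top}=\max\{0,\lim_t t^{-1}\log\operatorname{Var}f^t\}$, where $f^t$ is the $t$-th iterate and Var denotes total variation.
- If $p$ closed intervals have disjoint interiors and the image of each contains all of them, then $h_{\rm top}\ge\log p$.

The letters $C$ and $\gamma$ denote positive constants that may change from line to line. They are absolute unless we indicate otherwise.

## 3 Main results

The first result gives a range of noise in which fixed points describe the order parameter for every distribution.

**Theorem 1.** *There is an absolute constant $\gamma_0>0$ with the following property. Suppose that the weights are i.i.d., with any law, and that*

$$1-2\eta\le\gamma_0K^{-1/4}.$$

*Then there is a sign $\epsilon=\pm1$ such that $\epsilon^ts(t)$ converges for every $s(0)$. In particular $\Psi=\lim|s(t)|$, and $\Psi=|f(\Psi)|$.*

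The sign is needed because purely inhibitory weights make $s(t)$ alternate. For the majority rule, order appears at $1-2\eta\sim\sqrt{\pi/(2K)}$, so for large $K$ this range reaches far into the ordered phase.

Now consider a network with many weak excitatory links and a few strong inhibitory ones. With $m=\lceil4\sqrt K\rceil$, let the weights be i.i.d. with

$$
c_j=\begin{cases}\ \ 1&\text{with probability } m/(m+1),\\ -m&\text{with probability } 1/(m+1).\end{cases} \tag{3}
$$

**Theorem 2.** *For the weights (3) and all sufficiently large $K$, the following hold.*

*(a) For every $\eta$, we have $e^{h_{\rm top}}\ge\frac17(1-2\eta)K^{1/4}-2$.*

*(b) If $11\le(1-2\eta)K^{1/4}\le13$, then $|s(t)|$ converges for only countably many $s(0)$.*

*(c) There is a set of $\eta$ of positive Lebesgue measure, with $13<(1-2\eta)K^{1/4}<14$, for which almost every $s(0)$ has a positive Lyapunov exponent:*

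$$\limsup_{t\to\infty}\ t^{-1}\log|(f^t)'(s(0))|>0.$$

Thus the noise range in Theorem 1 is optimal up to the value of $\gamma_0$. The entropy in (a) is also optimal to leading order.

**Theorem 3.** *For every $\eta\in(0,1/2)$ there is a constant $C_\eta$ such that, for every joint law of $(c_1,\dots,c_K)$,*

$$h_{\rm top}\le\tfrac14\log K+\tfrac12\log\log K+C_\eta.$$

At fixed noise, the maximal entropy is therefore $\frac14\log K+O(\log\log K)$, with or without independence. Theorem 1, in contrast, fails for correlated weights, as shown in section 5.3.

## 4 Analytic bounds

### 4.1 Two elementary estimates

For real $|s|<1$ and complex $z$, the definition (2) gives

$$F(s+z)=\mathbb E\Big[\operatorname{sgn}S\ \prod_j\Big(1+z\,\frac{\sigma_j-s}{1-s^2}\Big)\Big],$$

where the signs have mean $s$. In particular,

$$
(1-s^2)F'(s)=\mathbb E\Big[\operatorname{sgn}S\ \sum_j(\sigma_j-s)\Big]. \tag{4}
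$$

Applying the Cauchy–Schwarz inequality to these two formulas, we get

$$
|F'(s)|\le\sqrt{\frac K{1-s^2}},\qquad |F(s+z)|\le\Big(1+\frac{|z|^2}{1-s^2}\Big)^{K/2}. \tag{5}
$$

### 4.2 Slope of the response function

The majority rule has slope of order $\sqrt K$, so (5) cannot be improved in order. We will show, however, that slopes much larger than $K^{1/4}$ can occur with only one sign.

We separate strong weights from weak ones. This is a familiar device in the study of threshold functions [11], and estimate (7) below is Esseen's Fourier approach to concentration functions [12].

**Lemma 1.** *Let the weights be independent, and let $\tau\ge0$ and $0<\rho<1$. Suppose that $n$ specified weights, called strong, satisfy $|c_j|\ge\tau$. Suppose that the others, called weak, satisfy $|c_j|\le\tau$ and have means with a non-negative sum. Then*

$$F'(s)\ge-C_\rho\Big(\sqrt n+\sqrt{K/(n+1)}\Big)\qquad\text{for }|s|\le\rho.$$

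*Proof.* By conditioning, we may take the strong weights to be deterministic. Their indices contribute at most $\sqrt n$ in absolute value to (4). If all weak weights vanish almost surely, their indices contribute nothing and we are done. Otherwise we rescale so that $\tau=1$.

In what follows $j$ runs over the weak indices. Define

$$a_j=c_j\sigma_j-s\,\mathbb Ec_j,\qquad A=\sum_ja_j,\qquad B=S-A,\qquad X=\sum_j(\sigma_j-s).$$

The $a_j$ are centered, with $|a_j|\le2$ and variances $v_j\le1$. Put $v=\sum v_j>0$. The variable $B$ is independent of $(A,X)$. We need a lower bound on $\mathbb E[X\operatorname{sgn}S]$.

We first project $X$ onto $A$. Write $X=\kappa A+Y$, with

$$\kappa=\frac{\mathbb E[XA]}v=\frac{1-s^2}v\sum_j\mathbb Ec_j\ \ge0.$$

Then $\mathbb E[YA]=0$ and $\mathbb EY^2\le K$. Since the sign function is non-decreasing,

$$\mathbb E[A\operatorname{sgn}S]=\mathbb E\big[A\,(\operatorname{sgn}(A+B)-\operatorname{sgn}B)\big]\ge0.$$

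It therefore suffices to prove

$$
|\mathbb E[Y\operatorname{sgn}S]|\le C_\rho\sqrt{K/(n+1)}. \tag{6}
$$

*The strong weights.* For a strong weight $c$ we have $|\mathbb Ee^{i\lambda c\sigma}|^2=1-(1-s^2)\sin^2\lambda c$. Hölder's inequality gives

$$
\int_{-1}^1|\mathbb Ee^{i\lambda B}|\,d\lambda\le\sup_{|c|\ge1}\int_{-1}^1e^{-n(1-\rho^2)\sin^2(\lambda c)/2}\,d\lambda\le\frac{C_\rho}{\sqrt{n+1}}. \tag{7}
$$

For the last step, substitute $u=\lambda c$ and cover the range of $u$ by at most $2|c|$ periods.

*The weak weights.* We have $Y=\sum x_j$, where the $x_j=\sigma_j-s-\kappa a_j$ are independent and centered. Put $w_j=\mathbb E|x_ja_j|$. By Cauchy–Schwarz, $\sum w_j\le\sqrt{Kv}$.

Let $|\lambda|\le1$ and $\phi_j=\mathbb Ee^{i\lambda a_j}$. Taylor's formula gives

$$|1-\phi_j|\le\lambda^2/2,\qquad \big|\mathbb E[x_je^{i\lambda a_j}]-i\lambda\,\mathbb E[x_ja_j]\big|\le\lambda^2w_j.$$

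If $a_j'$ is an independent copy of $a_j$, then $|a_j-a_j'|\le2$. Since $\cos u\le1-u^2/4$ for $|u|\le2$, we also have

$$|\phi_j|^2=\mathbb E\cos\lambda(a_j-a_j')\le e^{-\lambda^2v_j/2}.$$

Because $\sum_j\mathbb E[x_ja_j]=\mathbb E[YA]=0$, we can write

$$\mathbb E[Ye^{i\lambda A}]=\Big(\prod_j\phi_j\Big)\sum_j\Big(\frac{\mathbb E[x_je^{i\lambda a_j}]}{\phi_j}-i\lambda\,\mathbb E[x_ja_j]\Big).$$

The $j$-th term of the sum has modulus at most $3\lambda^2w_j$. Hence

$$
|\mathbb E[Ye^{i\lambda A}]|\le3\lambda^2\sqrt{Kv}\;e^{-\lambda^2v/4}\le3\sqrt K\,|\lambda|. \tag{8}
$$

*Smoothing.* Fix an even Schwartz probability density $\theta$ whose Fourier transform $\hat\theta$ is supported in $[-1,1]$, and set

$$H(x)=(\operatorname{sgn}*\,\theta)(x)=\frac1\pi\int_{-1}^1\hat\theta(\lambda)\frac{\sin\lambda x}\lambda\,d\lambda.$$

By independence, (7) and (8),

$$|\mathbb E[YH(S)]|\le\frac1\pi\int_{-1}^1\frac{|\mathbb E[Ye^{i\lambda A}]|}{|\lambda|}\,|\mathbb Ee^{i\lambda B}|\,d\lambda\le C_\rho\sqrt{\frac K{n+1}}.$$

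To bound the remainder, let $\psi=\theta*(1+x^2)^{-1}$. Then $\psi(x)\ge\gamma/(1+x^2)$, so $|\operatorname{sgn}-H|\le C\psi$. The transform $\hat\psi$ is bounded and supported in $[-1,1]$. Thus (7) gives $\mathbb E\psi(a+B)\le C_\rho/\sqrt{n+1}$ for every real $a$. Conditioning on $(A,Y)$, we obtain

$$\mathbb E\big[|Y|\,|\operatorname{sgn}S-H(S)|\big]\le\frac{C_\rho\,\mathbb E|Y|}{\sqrt{n+1}}\le C_\rho\sqrt{\frac K{n+1}}.$$

This proves (6). ∎

The two terms in Lemma 1 balance at $n\approx\sqrt K$. This is the origin of the exponent $1/4$.

**Lemma 2.** *If the weights are deterministic, or i.i.d., there is a sign $\epsilon=\pm1$ such that, for every $0<\rho<1$,*

$$
\epsilon F'(s)\ge-C_\rho K^{1/4}\qquad\text{for }|s|\le\rho. \tag{9}
$$

*Proof.* Reversing all weights changes $F$ into $-F$. In the deterministic case, call strong the $\lceil\sqrt K\rceil$ weights of largest modulus. Choose $\epsilon$ so that $\epsilon$ times the sum of the others is non-negative, and apply Lemma 1 to the weights $\epsilon c_j$.

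In the i.i.d. case, put $q=K^{-1/2}$ and let $\tau$ be a $(1-q)$-quantile of $|c_j|$. Splitting the mass at $\pm\tau$ if necessary, write the law of $c_j$ as $q\mu_1+(1-q)\mu_0$. Here $\mu_1$ and $\mu_0$ are probability laws carried by $\{|c|\ge\tau\}$ and $\{|c|\le\tau\}$. Choose $\epsilon$ so that $\epsilon\int c\,d\mu_0\ge0$.

Condition on which weights are drawn from $\mu_1$. Lemma 1 applies with this same $\epsilon$ for every outcome. The number $n$ of strong weights is binomial, with

$$\mathbb En=\sqrt K,\qquad \mathbb E\frac1{n+1}\le\frac1{(K+1)q}\le K^{-1/2}.$$

Averaging and using Jensen's inequality gives (9). ∎

### 4.3 Convergence of the order parameter

We can now prove Theorem 1. Take $\gamma_0=\min\{1/2,\,1/(2C_{1/2})\}$, with the constant from (9). The map $g=\epsilon f$ sends $[-1,1]$ into $[-\frac12,\frac12]$, and $g'\ge-\frac12$ on the latter interval.

An orbit of period two would give a chord of $g$ with slope $-1$, so there is none. Coppel's theorem [13] states that if a continuous self-map of a compact interval has no orbit of least period two, then every orbit converges to a fixed point. Since $f$ is odd, $\epsilon^ts(t)=g^t(s(0))$, and Theorem 1 follows. ∎

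### 4.4 Bounding the entropy

We next prove Theorem 3. In this subsection constants may depend on $\eta$. Since $f$ takes its values in $J=[-r,r]$, it suffices to consider its restriction to $J$. We may assume $f\not\equiv0$.

For deterministic weights, (9) gives $|F'|\le\epsilon F'+CK^{1/4}$ on $J$. Therefore every interval $I\subset J$ satisfies

$$
\int_I|f'|\le2+CK^{1/4}|I|. \tag{10}
$$

This inequality survives averaging over the weights, so it holds for every joint law.

We assign to an interval of length $\ell$ the size

$$W(\ell)=M\ell+\ell^\alpha,\qquad M=K^{1/4}\sqrt{\log K},\qquad\alpha=\frac1{\log K}<1.$$

We claim that every interval $I\subset J$ can be cut into finitely many intervals $I_i$ on which $f$ is monotone, with

$$
\sum_iW(|f(I_i)|)\le CM\,W(|I|). \tag{11}
$$

Put $\ell=|I|$ and $\delta=K^{-1/2}$, so that $\delta^{-\alpha}=\sqrt e$. Cut $I$ into $\lceil\ell/\delta\rceil$ equal cells, of length $\ell'\le\min(\ell,\delta)$, and cut each cell at the zeros of $f'$.

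Consider first the linear part of $W$. If $\ell\ge\delta$, the constant $2$ in (10) is at most $C\ell^\alpha$. If $\ell<\delta$, then (5) gives $\int_I|f'|\le C\ell/\delta\le C(\ell/\delta)^\alpha\le C\ell^\alpha$. In both cases,

$$
\sum_i|f(I_i)|=\int_I|f'|\le CW(\ell). \tag{12}
$$

For the other part of $W$, consider a cell containing $k$ zeros $z_1,\dots,z_k$ of $f'$. By (5), $|f|\le C$ on the complex disc of radius $4\delta$ about the center of the cell. Cauchy's estimate gives $|f'|\le C/\delta$ on the circle of radius $3\delta$.

On that circle $|z-z_i|\ge2\delta$, while on the cell $|z-z_i|\le\delta$. The maximum principle, applied to $f'(z)/\prod(z-z_i)$, shows that $|f'|\le C2^{-k}/\delta$ on the cell. The contribution of the cell to $\sum|f(I_i)|^\alpha$ is therefore at most

$$(k+1)\big(C2^{-k}\ell'/\delta\big)^\alpha\le C\alpha^{-1}(\ell')^\alpha.$$

Summing over the cells and using $\log K\le M$, we find

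$$\sum_i|f(I_i)|^\alpha\le C\log K\,\big(\ell/\delta+\ell^\alpha\big)\le CM\,W(\ell).$$

Together with (12), this proves (11).

We now apply (11) repeatedly, pulling each new partition back to $J$. After $t$ steps, $J$ is cut into intervals $P$ on which $f^t$ is monotone, and

$$\operatorname{Var}f^t=\sum_P|f^t(P)|\le\sum_PW(|f^t(P)|)\le(CM)^t\,W(2).$$

Hence $h_{\rm top}\le\log(CM)$, which is Theorem 3. ∎

## 5 Examples attaining the bounds

### 5.1 Response of the network with two weights

For the weights (3), put $q=1/(m+1)$. The mean number of strong links is $n=Kq\sim\sqrt K/4$.

The mean weight is zero, so a Gaussian approximation would give $F=0$. However, the strong input lies on the lattice $m\mathbb Z$, while the weak input has mean $mns$ and fluctuations of only about $m/4$. As $s$ varies, the weak input sweeps across the lattice, and $F$ oscillates with period $1/n$ and amplitude of order $n^{-1/2}$. This is a smoothed form of the sawtooth term in Esseen's expansion for lattice variables [14]. We need it with derivatives and over many periods, so we derive it directly.

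Define $b=\sqrt{2/\pi}\,e^{-\pi^2/8}=0.2323\ldots$ and

$$G_K(y)=\frac{2\pi n}{bK^{1/4}}\,F\Big(\frac y{2\pi n}\Big),\qquad G(y)=\sum_{k\ge1}e^{-\pi^2(k^2-1)/8}\,\frac{\sin ky}k.$$

**Lemma 3.** *As $K\to\infty$, $G_K-G\to0$ uniformly on the complex rectangle $|\operatorname{Re}y|\le K^{1/4}$, $|\operatorname{Im}y|\le1$.*

*Proof.* As in [1], $\mathbb Ee^{i\lambda c\sigma}=\hat g+is\hat h$, where now

$$\hat g=q(m\cos\lambda+\cos m\lambda),\qquad\hat h=q(m\sin\lambda-\sin m\lambda).$$

For integer $S$ we have $\operatorname{sgn}S=\frac1\pi\int_0^\pi\sin(S\lambda)\cot(\lambda/2)\,d\lambda$. Hence

$$
F(s)=\frac1\pi\int_0^\pi\frac{(\hat g+is\hat h)^K-(\hat g-is\hat h)^K}{2i}\,\cot\frac\lambda2\,d\lambda. \tag{13}
$$

Both sides are polynomials in $s$, so this also holds for complex $s$.

For $s=y/(2\pi n)$ with $y$ in the rectangle, $|s|\le CK^{-1/4}$ and $|\operatorname{Im}s|\le CK^{-1/2}$. Put $d=1-\hat g^2$, so that $\hat h^2\le d$. For large $K$,

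$$|\hat g\pm is\hat h|^2\le1-d+2\sqrt d\,|\operatorname{Im}s|+d|s|^2\le1-\frac d2+4(\operatorname{Im}s)^2.$$

It follows that

$$
|\hat g\pm is\hat h|^j\le Ce^{-Kd/4}\qquad\text{for }j=K-1,\ K. \tag{14}
$$

On $1\le\lambda\le\pi$ we have $d\ge(1-q)(1-|\cos\lambda|)\ge\gamma(\pi-\lambda)^2$ and $\cot(\lambda/2)\le C(\pi-\lambda)$. This range contributes $O(1/K)$ to (13).

On $0\le\lambda\le1$, write $m\lambda=2\pi k+u/\sqrt n$, with $k\ge0$ an integer and $|u|\le\pi\sqrt n$. Here $\hat g\ge0$ and $\lambda\ge\pi k/m$, so

$$
Kd\ge K(1-\hat g)=K(1-q)(1-\cos\lambda)+n\Big(1-\cos\frac u{\sqrt n}\Big)\ge\gamma(k^2+u^2). \tag{15}
$$

When $k=0$, the linear terms in $\hat h$ cancel, and $|\hat h|\le q\,u^3n^{-3/2}$. By (14), the difference of powers in (13) is at most $CK|s\hat h|e^{-\gamma u^2}$. Also $\cot(\lambda/2)\,d\lambda\le2\,du/u$. The contribution of $k=0$ is thus $O(|s|n^{-1/2})=o(n^{-1/2})$.

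When $k\ge1$, we have $\sqrt n\cot(\lambda/2)\,d\lambda\le2\,du/(\pi k)$. For fixed $k$ and $u$, as $K\to\infty$,

$$\sqrt n\,\cot\frac\lambda2\,\frac{d\lambda}{du}\to\frac1{\pi k},\qquad K(1-\hat g)\to\frac{\pi^2k^2}8+\frac{u^2}2,$$

$$Ks\hat h=\frac y{2\pi}\Big(2\pi k+O(m^{-2})+O(n^{-3/2})\Big)=ky+o(1).$$

Moreover $K|\hat g\pm is\hat h-1|^2=O(K^{-1/2})$. Taking logarithms, we obtain, uniformly in $y$,

$$(\hat g\pm is\hat h)^K=e^{-\pi^2k^2/8-u^2/2\pm iky}+o(1).$$

By (14) and (15), dominated convergence in $(k,u)$ applies to the supremum over $y$ of the error. Therefore

$$\sqrt n\,F\Big(\frac y{2\pi n}\Big)=\frac{\sqrt{2\pi}}{\pi^2}\sum_{k\ge1}e^{-\pi^2k^2/8}\,\frac{\sin ky}k+o(1).$$

Since $\sqrt n\sim K^{1/4}/2$ and the series is bounded on the strip, the lemma follows. ∎

By Cauchy's estimates, the derivatives of $G_K$ also converge on bounded real intervals. In particular $F'=bK^{1/4}G_K'$ takes values of order $K^{1/4}$ with both signs, so Lemma 2 is sharp.

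### 5.2 Dynamics of the network with two weights

We now prove Theorem 2. In the variable $y=2\pi ns$, equation (1) reads

$$
y(t+1)=R\,G_K(y(t)),\qquad R=b\,(1-2\eta)K^{1/4}. \tag{16}
$$

Write $G(y)=\sin y+\Delta(y)$. Summing the series, with $e^{-3\pi^2/8}<0.0247$ and $e^{-\pi^2}<0.00006$, gives on the real line

$$
|\Delta|\le0.013,\qquad|\Delta'|\le0.025,\qquad|\Delta''|\le0.05,\qquad|\Delta'''|\le0.1. \tag{17}
$$

Since $|\sin ky|\le k|\sin y|$, we also have $|\Delta(y)|\le0.025\,|\sin y|$.

*Proof of (a).* For large $K$, $|G_K(y)-\sin y|\le0.02$ on $|y|\le K^{1/4}$. Let $p$ be the largest odd integer with $p\pi/2\le0.98R$. Then

$$p>\frac{1.96R}\pi-2\ge\tfrac17(1-2\eta)K^{1/4}-2.$$

If $p\le1$ there is nothing to prove. Otherwise, divide $[-p\pi/2,\,p\pi/2]$ into $p$ intervals of length $\pi$. They lie in $|y|\le K^{1/4}$, and the sine takes the values $1$ and $-1$ at the two ends of each. The image of each under (16) therefore contains all of them, and $h_{\rm top}\ge\log p$.

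*Reduction to a unimodal map.* By (17), $G$ is positive on $(0,\pi)$ and has simple zeros at $0$ and $\pi$. At any critical point in between, $|\cos y|\le0.025$ and hence $G''<0$. There is thus exactly one such point. Furthermore,

$$G'G'''-\tfrac32(G'')^2\le-\cos^2y-\tfrac32\sin^2y+0.28<-0.7,$$

so $G$ has negative Schwarzian derivative.

By convergence in $C^3$, for large $K$ the function $G_K$ has the same properties on $[0,z]$, where $z=\pi+o(1)$ is its first positive zero. Put

$$R_*=z\big/\max_{[0,z]}G_K.$$

By (17), $3.1<R_*<3.19$ for large $K$, so $13<R_*/b<14$. For $R\le R_*$, the map $RG_K$ sends $[0,z]$ into itself.

For these $R$, every orbit enters $[-z,z]$ within three steps. Indeed, for all $s\in[-1,1]$, the variable $c_j\sigma_j$ has mean zero, variance $m$ and third absolute moment at most $m^2$. The Berry–Esseen theorem gives $|F|\le C\sqrt{m/K}\le CK^{-1/4}$, so $|y(1)|\le C$. Lemma 3 and the periodicity of $G$ then give $|y(2)|\le z+o(1)$. If $|y(2)|>z$, then $|y(3)|=o(1)$.

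Since $G_K$ is odd, from then on $|y(t)|$ is an orbit of $RG_K$ on $[0,z]$. The first three steps do not affect (b) or (c), because preimages under a non-constant polynomial preserve both countability and measure zero.

*Proof of (b).* Here $2.55\le R\le3.03<R_*$. On $(0,2.1]$,

$$\frac{RG(y)}y\ge2.55\times0.975\times\frac{\sin2.1}{2.1}>1.02.$$

On $[2.1,\pi]$,

$$RG'(y)\le2.55\,(\cos2.1+0.025)<-1.2.$$

By convergence in $C^1$, for large $K$ every fixed point of $RG_K$ in $[0,z]$ has a slope of modulus greater than one. An orbit can converge to such a point only by landing on it. The fixed points are finite in number and have countably many preimages, which proves (b).

*Proof of (c).* We use two published results on smooth unimodal maps with negative Schwarzian derivative and a non-degenerate critical point.

The first is Jakobson's theorem [15], in the general form of [16, section V.6] and [17]. Suppose that, in a smooth family of such maps, the critical orbit at a parameter $R_*$ lands on a repelling fixed point. Suppose also that the critical value moves with non-zero velocity relative to the corresponding preimage of that fixed point. Then every neighborhood of $R_*$ contains a set of parameters of positive measure for which the map has an absolutely continuous invariant probability. The neighborhood is one-sided when the map at $R_*$ is onto, as for the logistic family at parameter $4$.

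The second is due to Keller [18]. If such an invariant probability exists, then Lebesgue almost every point has a positive Lyapunov exponent.

In our family, at $R=R_*$ the critical point is sent to $z$ and then to the repelling fixed point $0$. The preimage $z$ does not depend on $R$, while the critical value $R\max_{[0,z]}G_K$ has positive derivative in $R$. Both results therefore apply. Since $13<R_*/b<14$, this proves (c). ∎

### 5.3 Correlated weights

The extension to correlated weights is proposed in [1]. For correlations among the weights entering one element, Theorem 3 shows that the maximal entropy is unchanged to leading order. The noise threshold, however, moves from $K^{-1/4}$ to $K^{-1/2}$.

For any joint law, (5) shows that $f$ is a contraction of $[-r,r]$ when $r<(K+1)^{-1/2}$. In that case $s(t)\to0$.

Conversely, let all weights equal $1$ with probability $1/2$. Otherwise, let $\lfloor K/4\rfloor$ of them equal $-1$ and the rest $0$. Take $r=100K^{-1/2}$ and $x=\sqrt K\,s$. By the Berry–Esseen theorem, the map (1) in the variable $x$ converges locally uniformly to

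$$x\mapsto100\,[\Phi(x)-\Phi(x/2)],$$

where $\Phi$ is the standard normal distribution function.

This map sends some $x_0\in(0.01,1)$ to $x_1=1$. The next two iterates satisfy $14<x_2<16$ and $x_3\le100\,(1-\Phi(7))<0.01$. The strict inequalities $x_3<x_0<x_1<x_2$ persist for large $K$. By the theorem of Li and Yorke [19], they imply that (1) has periodic orbits of every period.

## 6 Conclusions

We have found the range of noise in which the fixed point description of the Huepe–Aldana network holds for every i.i.d. weight distribution. Up to a constant factor, it is $1-2\eta\le K^{-1/4}$. Beyond this scale, for large $K$, two weight values suffice to make the magnetization chaotic. At fixed positive noise the same example has, to leading order, the largest entropy that any weights can produce.

One balance governs both the bounds and the example. A set of $n$ strong links can produce a slope of order $\sqrt n$, and the weak links can oppose it with a slope of order $\sqrt{K/n}$ by deciding ties. Chaos requires large slopes of both signs, and the smaller of the two is greatest when $n$ is of order $\sqrt K$.

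We have not determined the best constant in Theorem 1, or whether the term $\log\log K$ in Theorem 3 is necessary. The entropy bound also leaves open the noiseless case, in which orbits can approach $s=\pm1$.
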